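# A Short Proof of the Recovery Conditions for Truncated $\ell_{1-2}$ Minimization with Prior Support Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Liang characterized the real matrices for which truncated $\ell_{1-2}$ minimization recovers, from noiseless measurements, every nonzero $k$-sparse signal whose support contains a prescribed set of fewer than $k$ indices. Their two theorems, one for local and one for global minimization, extend those of Bi and Tang for the conventional $\ell_{1-2}$ model. We give a short, self-contained proof of both theorems at full strength. Sufficiency in both follows from one inequality, which uses only the monotonicity of the penalty, the triangle inequality and a difference of squares. In particular, the increase of the objective is at least a convex combination of the two null space quantities in the global theorem. Under the local conditions, the same inequality shows that such a signal is the unique feasible minimizer in an open ball whose radius is half its smallest nonzero penalized magnitude, whenever it has one.

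**Keywords:** compressed sensing, truncated $\ell_{1-2}$ minimization, prior support information, null space property.

**AMS subject classifications:** 90C26, 94A12.

## 1 Introduction

Compressed sensing seeks to reconstruct a sparse vector $x\in\mathbb R^n$ from data $y=Ax$, where $A\in\mathbb R^{m\times n}$ has far fewer rows than columns. The direct formulation minimizes the number of nonzero entries:

$$\min_{x\in\mathbb R^n}\|x\|_0\quad\text{subject to}\quad Ax=y. \tag{1}$$

This problem is NP-hard [1], so one replaces $\|x\|_0$ by a continuous penalty and asks for which matrices the sparse signals are still minimizers.

**Relaxed models.** For the $\ell_1$ penalty, the answer is the null space property [1]. For the $\ell_{1-2}$ model [2],

$$\min_{x\in\mathbb R^n}\|x\|_1-\|x\|_2\quad\text{subject to}\quad Ax=y, \tag{2}$$

the question is harder because the penalty is not a sum over coordinates. Tran and Webster [3] used majorization to obtain sufficient null space conditions for a class of symmetric concave penalties that includes this one. Bi and Tang [4] found necessary and sufficient conditions for (2), for both local and global recovery. Local recovery for related penalties is studied in [5, 6].

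**Prior support information.** Suppose that the signal is known to be nonzero at every index outside a set $T$, that is,

$$T^C\subseteq\operatorname{supp}(x). \tag{3}$$

It is then natural to penalize only the entries in $T$. For the $\ell_1$ norm, this idea appears in [7, 8]. Restricted isometry conditions for $\ell_{1-2}$ minimization with partial support information are given in [9].

**The truncated model.** Xie and Liang [10] considered

$$\min_{x\in\mathbb R^n}\|x_T\|_1-\|x_T\|_2\quad\text{subject to}\quad Ax=y. \tag{4}$$

For $|T^C|<k$, they characterized the local recovery [10, Theorem 2.10] and the global recovery [10, Theorem 2.18] of all nonzero $k$-sparse signals satisfying (3). The case $T^C=\emptyset$ gives the theorems of Bi and Tang.

The proofs in [10] extend the lemmas of [4] and treat the two theorems by separate methods. The local proof passes through a first-order criterion, a compactness argument and an equivalence of four conditions. The global proof modifies the signal twice and then applies a one-variable lemma of [4] one coordinate at a time. It also needs a case analysis for strictness and an exchange argument on supports. These are the only proofs of the full characterizations that we know of. (Our description of [4] follows the account in [10].)

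**Contributions and outline.** The characterizations are due to [4, 10]. This paper contributes the following.

1. *One inequality for both theorems.* Lemma 2.4 bounds the increase of the objective from below. Its proof has no induction and no cases. Together with a sorting observation, it gives sufficiency in the local theorem (Theorem 2.6) and in the global theorem (Theorem 2.8).
2. *An explicit neighbourhood.* Under the local conditions, a $k$-sparse signal satisfying (3) with $x_T\ne0$ is the unique feasible minimizer in the open ball of radius $\frac12\min_{i\in\operatorname{supp}(x_T)}|x_i|$ around it.

Subsection 2.1 proves the inequality and the local theorem, and Subsection 2.2 proves the global theorem. Subsection 2.3 records the criterion of [10] for a fixed signal, which neither proof needs. Section 3 concludes.

**Notation.** Let $[n]=\{1,\dots,n\}$. For $\Omega\subseteq[n]$, the vector $z_\Omega\in\mathbb R^n$ agrees with $z$ on $\Omega$ and vanishes elsewhere, and $\mathbf 1_\Omega$ is the indicator vector of $\Omega$. The standard basis vectors are $e_j$. Absolute values of vectors and inequalities between vectors are entrywise. Put

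$$F(z)=\|z\|_1-\|z\|_2,\qquad f_T(x,h)=F\big((x+h)_T\big)-F(x_T).$$

Then $F(z)\ge0$, with equality exactly when $z$ has at most one nonzero entry.

As in [10], we fix $T\subseteq[n]$ and an integer $k$ with $|T^C|<k\le n$. Set $s=k-|T^C|$, so that $1\le s\le|T|$. We call $x$ *admissible* if it is nonzero, has at most $k$ nonzero entries and satisfies (3). In that case $x_T$ has at most $s$ nonzero entries.

For $h\in\mathbb R^n$ and nonempty $S\subseteq T$, define

$$\Phi(S,h)=F(h_{T\setminus S})-F(h_S),\qquad
\Psi(S,h)=\|h_{T\setminus S}\|_1-\|h_S\|_1+\min_{i\in S}|h_i|.$$

Finally, $I=I(h)$ denotes a set of $s$ indices in $T$ at which $|h_i|$ is largest. The numbers $\Phi(I,h)$ and $\Psi(I,h)$ do not depend on how ties are broken, and they are positively homogeneous in $h$.

## 2 Main Results

We use the two notions of recovery from [10].

**Definition 2.1 (Local recovery).** An admissible $x$ is *recovered by truncated $\ell_{1-2}$ local minimization* if there is an $r>0$ such that $f_T(x,h)>0$ for all $h\in\ker A$ with $0<\|h\|_2<r$.

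**Definition 2.2 (Global recovery).** An admissible $x$ is *recovered by truncated $\ell_{1-2}$ global minimization* if $f_T(x,h)>0$ for all $h\in\ker A\setminus\{0\}$.

### 2.1 Local Minimization

We start with two lemmas, which will also serve for global minimization. The first says that $F$ is monotone and that $I$ is the least favourable support.

**Lemma 2.3.**

(a) *If $|z|\le|z'|$, then $F(z)\le F(z')$.*

(b) *If $S\subseteq T$ and $1\le|S|\le s$, then $\Phi(S,h)\ge\Phi(I,h)$ and $\Psi(S,h)\ge\Psi(I,h)$ for every $h\in\mathbb R^n$.*

*Proof.* (a) With $d=|z'|-|z|\ge0$, we have
$$\|z'\|_2-\|z\|_2\le\|d\|_2\le\|d\|_1=\|z'\|_1-\|z\|_1 .$$

(b) The $j$-th largest magnitude of $h_S$ is at most that of $h_I$. Since at most $s$ entries are removed, the $j$-th largest magnitude of $h_{T\setminus S}$ is at least that of $h_{T\setminus I}$. As $F$ is invariant under permutations, (a) gives the claim for $\Phi$.

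The same comparison gives $\|h_{T\setminus S}\|_1\ge\|h_{T\setminus I}\|_1$. Moreover, $\|h_S\|_1-\min_{i\in S}|h_i|$ is a sum of at most $s-1$ magnitudes of $h_T$, and for $S=I$ it is the sum of the $s-1$ largest. This gives the claim for $\Psi$. $\square$

**Lemma 2.4 (Main inequality).** *Let $x,h\in\mathbb R^n$, and let $S$ be a nonempty set with $\operatorname{supp}(x_T)\subseteq S\subseteq T$. Put*

$$L=\|h_S\|_2+\|h_{T\setminus S}\|_2,\qquad \rho=\min_{i\in S}|x_i+h_i|.$$

*Then there is a number $M\ge\max\{L,2\rho\}$ such that*

$$M\,f_T(x,h)\ \ge\ L\,\Phi(S,h)+(M-L)\,\Psi(S,h)+2\rho\,F(h_S). \tag{5}$$

*Proof.* Write

$$a=|h_S|,\qquad b=|h_{T\setminus S}|,\qquad w=|(x+h)_S|,\qquad \mu=\min_{i\in S}a_i .$$

Then $|(x+h)_T|=w+b$ and $|x_T|\le w+a$. By Lemma 2.3(a),

$$f_T(x,h)\ge F(w+b)-F(w+a)=\|b\|_1-\|a\|_1+\|w+a\|_2-\|w+b\|_2 . \tag{6}$$

Take $M=\|w+a\|_2+\|w+b\|_2$. Nonnegativity of the vectors and the triangle inequality give

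$$\max\{L,2\rho\}\le M\le L+2\|w\|_2 . \tag{7}$$

Multiply (6) by $M$ and expand the difference of squares. Since $\langle w,b\rangle=0$ and $L=\|a\|_2+\|b\|_2$, we get

$$M f_T(x,h)\ge M\big(\|b\|_1-\|a\|_1\big)+L\big(\|a\|_2-\|b\|_2\big)+2\langle w,a\rangle . \tag{8}$$

To bound the last term, use $w-\rho\mathbf 1_S\ge0$ and $a\ge\mu\mathbf 1_S$:

$$\langle w,a\rangle-\rho\|a\|_1=\langle w-\rho\mathbf 1_S,\,a\rangle
\ge\mu\|w-\rho\mathbf 1_S\|_2
\ge\mu\|w\|_2-\rho\|\mu\mathbf 1_S\|_2
\ge\mu\|w\|_2-\rho\|a\|_2 .$$

With (7), this yields $2\langle w,a\rangle\ge(M-L)\mu+2\rho F(a)$. Substituting into (8) gives (5), because

$$\Phi(S,h)=\|b\|_1-\|a\|_1+\|a\|_2-\|b\|_2,\qquad \Psi(S,h)=\|b\|_1-\|a\|_1+\mu . \qquad\square$$

**Remark 2.5 (Origin of the ingredients).** The monotonicity of $F$ is well known; see [3, Lemma 2.3]. The comparison of the signal with $w+a$ also occurs in Tran and Webster's majorization argument [3, (3.5) and (3.7)]. Differences of squares are used throughout [10], and the bound $\langle w,a\rangle\ge\mu\|w\|_2$ is contained in [10, (15)]. The step added here is (7). It turns the difference of squares into a weighted sum of $\Phi$ and $\Psi$, and so handles all coordinates at once. The extra term $2\rho F(h_S)$ is needed only for the local theorem.

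**Theorem 2.6 (Local recovery; [10, Theorem 2.10]).** *Let $A\in\mathbb R^{m\times n}$ and $|T^C|<k\le n$. Every admissible $x$ is recovered by truncated $\ell_{1-2}$ local minimization if and only if*

(i) *$\Psi(I,h)=\|h_{T\setminus I}\|_1-\|h_I\|_1+\min_{i\in I}|h_i|\ge0$ for all $h\in\ker A$ with $\|h\|_2=1$, and*

(ii) *for every $j\in T$, the columns of $A$ indexed by $T^C\cup\{j\}$ are linearly independent.*

*When these conditions hold and $x_T\neq0$, one may take $r=\frac12\min_{i\in\operatorname{supp}(x_T)}|x_i|$ in Definition 2.1.*

*Proof.* Condition (ii) says exactly that $h_T$ has at least two nonzero entries for every $h\in\ker A\setminus\{0\}$.

*Necessity.* Suppose that a nonzero $h\in\ker A$ is supported in $T^C\cup\{j\}$ with $j\in T$. Then the admissible vector $x=\mathbf 1_{T^C}+e_j$ has $f_T(x,th)=0$ for all $t$, so it is not recovered. This proves (ii).

For (i), let $h\in\ker A$ be a unit vector and put $\mu=\min_{i\in I}|h_i|$. Choose $j\in I$ and $\sigma\in\{\pm1\}$ with $\sigma h_j=\mu$. For $R>0$, the vector

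$$x=\mathbf 1_{T^C}-h_I-R\sigma e_j$$

is admissible, and $\|x_T\|_2\ge R$. For $0<t\le1$,

$$\|(x+th)_T\|_1-\|x_T\|_1=t\big(\|h_{T\setminus I}\|_1-\|h_I\|_1\big).$$

By the Cauchy–Schwarz inequality,

$$\|x_T\|_2-\|(x+th)_T\|_2\le-\frac{t\langle x_T,h\rangle}{\|x_T\|_2}
=t\,\frac{R\mu+\|h_I\|_2^2}{\|x_T\|_2}\le t\Big(\mu+\frac1R\Big).$$

Adding these gives $f_T(x,th)\le t\,(\Psi(I,h)+1/R)$. The left side is positive for small $t$, so $\Psi(I,h)>-1/R$. Letting $R\to\infty$ proves (i).

*Sufficiency.* Let $x$ be admissible and $h\in\ker A\setminus\{0\}$. If $x_T=0$, then $f_T(x,h)=F(h_T)>0$ by (ii).

Otherwise, let $S=\operatorname{supp}(x_T)$ and suppose $\|h\|_2<r=\frac12\min_{i\in S}|x_i|$. In Lemma 2.4 we then have $0<L<2r<2\rho\le M$, and (5) reads

$$M f_T(x,h)\ge L\,F(h_{T\setminus S})+(2\rho-L)\,F(h_S)+(M-L)\,\Psi(S,h). \tag{9}$$

The three coefficients are positive. The three terms are nonnegative, since $F\ge0$ and $\Psi(S,h)\ge\Psi(I,h)\ge0$ by Lemma 2.3(b) and (i).

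If $h_T$ has at least three nonzero entries, then $h_S$ or $h_{T\setminus S}$ has at least two, so one of the first two terms is positive. If not, $h_T$ has exactly two, by (ii). Then $s=1$, because $s\ge2$ would give $h_{T\setminus I}=0$ and $\Psi(I,h)<0$. Hence $|S|=1$ and $\Psi(S,h)=\|h_{T\setminus S}\|_1>0$. In both cases $f_T(x,h)>0$. $\square$

**Remark 2.7 (Relation to the earlier local proof).** Inequality (9) takes the place of the first-order criterion [10, Theorem 2.4] and the four-way equivalence [10, Lemma 2.6]. The radius obtained in [10] involves a minimum over the unit sphere of $\ker A$. The radius above depends only on $x_T$.

### 2.2 Global Minimization

The global theorem requires no further estimates.

**Theorem 2.8 (Global recovery; [10, Theorem 2.18]).** *Let $A\in\mathbb R^{m\times n}$ and $|T^C|<k\le n$. Every admissible $x$ is recovered by truncated $\ell_{1-2}$ global minimization if and only if*

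(i) *$\Psi(I,h)=\|h_{T\setminus I}\|_1-\|h_I\|_1+\min_{i\in I}|h_i|\ge0$ for all $h\in\ker A$ with $\|h\|_2=1$, and*

(ii) *$\Phi(I,h)=\|h_{T\setminus I}\|_1-\|h_{T\setminus I}\|_2-\big(\|h_I\|_1-\|h_I\|_2\big)>0$ for all $h\in\ker A\setminus\{0\}$.*

*Proof. Necessity.* We argue as in [10]. Global recovery implies local recovery, so (i) holds by Theorem 2.6. For $h\in\ker A\setminus\{0\}$, the vector $x=\mathbf 1_{T^C}-h_I$ is admissible (if $T^C=\emptyset$, then $h_I\ne0$). Hence $\Phi(I,h)=f_T(x,h)>0$.

*Sufficiency.* Let $x$ be admissible and $h\in\ker A\setminus\{0\}$. Choose $S\subseteq T$ of size $s$ containing $\operatorname{supp}(x_T)$. Condition (ii) forces $h_T\ne0$, so $M\ge L>0$ in Lemma 2.4. Dropping the nonnegative last term of (5) and applying Lemma 2.3(b), we obtain

$$f_T(x,h)\ \ge\ \frac LM\,\Phi(I,h)+\Big(1-\frac LM\Big)\Psi(I,h)\ >\ 0. \tag{10}$$

$\square$

**Remark 2.9 (Relation to the earlier global proof).** The argument of [10, Lemmas 2.14 and 2.15], which extends [4, Lemma 10], gives the lower bound $\min\{\Phi(S,h),\Psi(S,h)\}$. This minimum may vanish under (i) and (ii), so strictness needs a second argument there. In (10) the weight on $\Phi$ is always positive, and strictness is automatic. The exchange computations of [10, Lemma 2.17] are replaced by the sorting in Lemma 2.3(b).

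### 2.3 Complement: recovery of a fixed signal

For completeness we include the remaining characterization in [10]. Its proof is a condensed form of the one given there, and we claim no novelty for it.

**Proposition 2.10 ([10, Theorem 2.4]).** *Let $x$ be admissible with $x_T\ne0$, and let $S=\operatorname{supp}(x_T)$. Then $x$ is recovered by truncated $\ell_{1-2}$ local minimization if and only if*

$$D(h):=\sum_{i\in S}\operatorname{sign}(x_i)h_i+\|h_{T\setminus S}\|_1-\frac{\langle h,x_T\rangle}{\|x_T\|_2}>0$$

*for all unit vectors $h\in\ker A$.*

*Proof.* Let $\|h\|_2=1$ and $0<t<\min_{i\in S}|x_i|$. Put $p=\|(x+th)_T\|_2$ and $q=\|x_T\|_2$. No entry in $S$ changes sign, so

$$f_T(x,th)=tD(h)-E,\qquad E=p-q-t\langle h,x_T\rangle/q .$$

The Cauchy–Schwarz inequality gives $E\ge0$, which proves necessity. The bound $p\le(p^2+q^2)/(2q)$ gives $E\le t^2/(2q)$. If $D$ is positive on the unit sphere of $\ker A$, then by compactness $D\ge\beta$ there for some $\beta>0$. Thus $f_T(x,th)>0$ as soon as $t$ is also less than $2q\beta$. $\square$

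## 3 Conclusion

When fewer than $k$ support indices are prescribed, the sufficiency of both the local and the global conditions of Xie and Liang follows from inequality (5), and explicit test signals give their necessity. Taking $T=[n]$ gives equally short proofs for the conventional $\ell_{1-2}$ model. The convex combination (10) also explains why the condition on $\Psi$ need not be strict in the global theorem: $\Phi$ always carries positive weight.
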